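\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\EES}{\mathrm{EES}}
\newcommand{\Oh}{\mathcal{O}}

\title{Effectively Symmetric Schemes for Non-Smooth Vector Fields:\\
Order Conditions and the Exponential Cost of $2N$ Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit and Effectively Symmetric (EES) schemes train neural differential
equations in constant memory by undoing each step up to an error
$\Oh(h^{m+1})$, and their Williamson $2N$ form carries them to Lie groups.
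The order $m$ is computed for smooth vector fields, whereas a ReLU network is
only Lipschitz. We ask how much reversibility survives at finite regularity,
and at what cost. We first extend Butcher's order conditions to vector fields
with $r$ derivatives: the size of a tree is replaced by the size of its
largest $r$-ary subtree. On ReLU networks the standard $\EES(2,5)$ and
$\EES(2,7)$ schemes then have order $m=1$, like Euler's method. Every order
$m$ is nevertheless attainable on Lipschitz vector fields, and the least
number of stages of an explicit Runge--Kutta scheme attaining it is exactly
$m$. For Williamson $2N$ schemes, we prove that the least number of stages is
exponential in $m$. One more derivative makes it polynomial. The schemes
giving the Lipschitz upper bounds work on every homogeneous space.
\end{abstract}

\section{Introduction}

\emph{Reversible solvers} reduce the memory needed to train a neural ODE or
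SDE by reconstructing the forward trajectory during backpropagation
\cite{kidger,mf}. An explicit Runge--Kutta scheme $\Phi_h$ cannot be exactly
reversible, but it can satisfy
\begin{equation}\label{eq:defect}
  \Phi_{-h}\circ\Phi_h(y)=y+\Oh(h^{m+1})
\end{equation}
with an \emph{antisymmetric order} $m$ well above its order of accuracy. The
\emph{EES schemes} of \cite{ees} reach $m=5$ with three stages and $m=7$ with
four. Shmelev, Thompson and Salvi \cite{sts} showed that these schemes can be
run in two registers, in the $2N$ form of Williamson \cite{williamson}, and
used this form to lift them to SDEs on homogeneous spaces. For these schemes,
low storage comes at no cost.

These orders are derived from Taylor expansions, and many neural vector
fields have few derivatives. A ReLU network is only Lipschitz, and an ELU
network has only a Lipschitz first derivative. There is evidence that this
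matters. In \cite[Appendix~G]{sts}, $\EES(2,7)$ fails to improve on
$\EES(2,5)$ at practical step sizes, which the authors attribute to
non-smooth vector fields. In \cite{bss}, EES inversion of diffusion models
improves when the vector field is smoothed.

With $r$ derivatives, Taylor's theorem guarantees \eqref{eq:defect} only for
$m\le r$. This is not the true limit, since the backward step may evaluate
the vector field at almost the same points as the forward step, so that
irregularities cancel. We determine exactly when this happens, and find that
the $2N$ form is a severe obstruction to it. There are three main results.
\begin{enumerate}
\item \textbf{Order conditions at finite regularity.} We give necessary and
sufficient conditions for two Runge--Kutta schemes to agree to any given
order on vector fields with $r$ derivatives. They yield the antisymmetric
order of every $\EES(2,5;x)$ scheme at every regularity.
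\item \textbf{Optimal Lipschitz reversibility.} On Lipschitz vector fields,
the largest antisymmetric order of an explicit $s$-stage scheme is $s$.
\item \textbf{The cost of $2N$ storage.} Among Williamson $2N$ schemes, the
largest such order is $\Theta(\log s)$.
\end{enumerate}
Section~\ref{sec:prelim} fixes notation and recalls earlier work.
Section~\ref{sec:main} states the results, Section~\ref{sec:examples} gives
examples and Section~\ref{sec:conclusion} discusses what remains open. Full
proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Existing near-reversible solvers.}
Preserving a structure to higher order than the order of accuracy goes back
to pseudo-symplectic and pseudo-symmetric methods \cite{ac,cl}. Besides EES
schemes, explicit examples arise by running a reversible map on two copies of
the state and projecting back to one \cite{mclachlan,be}. Bazavov
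\cite{baz1} introduced the commutator-free lift of $2N$ schemes, and recently
proved that it preserves the classical order at all orders \cite{baz2}. The
order theory in these works is for smooth vector fields. We know of no
earlier sharp results on \eqref{eq:defect} at finite regularity.

\paragraph{Runge--Kutta schemes and trees.}
A tableau $(A,b)$ defines stages $Y_i=y+h\sum_j a_{ij}f(Y_j)$ and the map
$\Phi_h(y)=y+h\sum_i b_if(Y_i)$. Its nodes are $c=A\mathbf 1$, and it is
\emph{consistent} if $\sum_i b_i=1$. We write $[\tau_1,\dots,\tau_n]$ for the
rooted tree whose root carries the subtrees $\tau_j$, and $|\tau|$ for the
number of vertices. With componentwise products of vectors, set
\[
  u(\bullet)=\mathbf 1,\qquad
  u([\tau_1,\dots,\tau_n])=\prod_{j=1}^n Au(\tau_j),\qquad
  \varphi(\tau)=b\cdot u(\tau).
\]
By Butcher's theorem \cite{butcher}, two schemes agree up to $\Oh(h^D)$ on
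smooth vector fields exactly when their \emph{elementary weights}
$\varphi(\tau)$ agree for $|\tau|<D$.

\paragraph{EES schemes and the $2N$ form.}
For $x\notin\{1,\pm\frac12\}$, the scheme $\EES(2,5;x)$ of \cite{ees} has
antisymmetric order $5$ and coefficients
\[
  a_{21}=\frac{1+2x}{4(1-x)},\quad
  a_{31}=\frac{(4x-1)^2}{4(x-1)(1-4x^2)},\quad
  a_{32}=\frac{1-x}{1-4x^2},\quad
  b=\bigl(x,\tfrac12,\tfrac12-x\bigr).
\]
The standard choice is $x=1/10$. The standard $\EES(2,7)$ scheme has
antisymmetric order $7$, nodes
$\bigl(0,\frac{2-\sqrt2}3,\frac{2+\sqrt2}6,\frac{4+\sqrt2}6\bigr)$ and
$b_4\ne0$, as follows from the coefficients in \cite[Appendix~D]{sts}.

Let a Lie group $G$ act transitively on $\mathcal M$, and let a vector field
be given by a generator $\xi:\mathcal M\to\mathfrak g$. A \emph{Williamson
$2N$ scheme} computes $\Phi_h(y)=Y_s$ from $Y_0=y$ by
\begin{equation}\label{eq:2n}
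  \delta_l=A_l\delta_{l-1}+h\,\xi(Y_{l-1}),\qquad
  Y_l=\exp(B_l\delta_l)\cdot Y_{l-1},\qquad l=1,\dots,s,
\end{equation}
where $A_1=0$ and the other coefficients are arbitrary real numbers. On
$\R^d$ we have $\exp(v)\cdot y=y+v$ and $\xi=f$, and \eqref{eq:2n} is an
explicit Runge--Kutta scheme.

\paragraph{Regularity.}
For an integer $r\ge1$, let $\Lip^r$ consist of the vector fields on any
$\R^d$ whose derivatives of orders $0,\dots,r-1$ are bounded, the last being
Lipschitz. Let $\|f\|_r$ be the largest of these bounds and this Lipschitz
constant.

\begin{definition}
The \emph{antisymmetric order at regularity $r$} of a scheme is the largest
integer $m=m_r$ such that \eqref{eq:defect} holds uniformly in $y$ for each
$f\in\Lip^r$. We write $m_\infty$ for the usual antisymmetric order.
\end{definition}

\section{Effectively Symmetric Schemes at Finite Regularity}\label{sec:main}

\paragraph{Order conditions.}
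Define $|\tau|_r$ by $|\bullet|_r=1$ and
\[
  \bigl|[\tau_1,\dots,\tau_n]\bigr|_r
  =1+\text{the sum of the $\min(r,n)$ largest of }|\tau_1|_r,\dots,|\tau_n|_r .
\]
This is the size of the largest subtree that contains the root and has at
most $r$ children at each vertex. Thus $|\tau|_1$ is the height of $\tau$,
and $|\tau|_\infty=|\tau|$.

\begin{theorem}\label{thm:order}
Let $\Phi,\Psi$ be Runge--Kutta schemes, explicit or implicit, with
elementary weights $\varphi\ne\psi$, and let
$D=\min\{|\tau|_r:\varphi(\tau)\ne\psi(\tau)\}$.
\begin{enumerate}
\item[(i)] If $f\in\Lip^r$, then $|\Phi_h(y)-\Psi_h(y)|\le Ch^D$ for all $y$
and $0<h\le h_0$. The constants depend only on the tableaux, on $r$ and on a
bound for $\|f\|_r$.
\item[(ii)] There are a fixed $f\in\Lip^r$, a constant $c>0$ and points
$y_h\to0$ such that $|\Phi_h(y_h)-\Psi_h(y_h)|\ge ch^D$ for all small $h>0$.
For $r=1$, $f$ can be taken to be a ReLU network.
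\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:order}, expands $f$ along a polygon whose
$k$th edge has length $\Oh(h^k)$. A fixed number of derivatives then reaches
arbitrarily high powers of $h$.

\begin{corollary}\label{cor:centred}
Let $(A,b)$ be explicit and consistent, and let $\tilde\varphi$ be the
elementary weights of $(\tilde A,b)$, where
$\tilde A=A-\frac12\mathbf 1b^T$. For $1\le r\le\infty$,
\[
  m_r+1=\min\{|\tau|_r: |\tau|\text{ is even and }\tilde\varphi(\tau)\ne0\}.
\]
In particular $m_r\ge\min(r,m_\infty)$, with equality whenever the quadrature
rule with nodes $c_i$ and weights $b_i$ is not symmetric about $\frac12$.
\end{corollary}

\paragraph{The EES family.}
The standard EES schemes have asymmetric quadrature rules. Exactly two
members of the three-stage family avoid the resulting loss.

\begin{proposition}\label{prop:ees}
The standard $\EES(2,7)$ scheme has $m_r=\min(r,7)$. For $\EES(2,5;x)$,
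\[
  m_r=\begin{cases}\min(2r,5)& x\in\{0,\frac14\},\\
  \min(r,5)&\text{otherwise.}\end{cases}
\]
\end{proposition}

\paragraph{Optimal schemes for Lipschitz vector fields.}
Solving the implicit midpoint rule by $s$ fixed-point iterations gives the
classical scheme
\begin{equation}\label{eq:midpoint}
  v_0=0,\qquad v_l=h\,\xi\bigl(\exp(v_{l-1}/2)\cdot y\bigr),\qquad
  \Phi_h(y)=\exp(v_s)\cdot y .
\end{equation}
EES schemes nearly double its antisymmetric order on smooth vector fields. On
Lipschitz vector fields it cannot be improved.

\begin{theorem}\label{thm:general}
Every consistent explicit $s$-stage Runge--Kutta scheme has $m_1\le s$. The
scheme \eqref{eq:midpoint} satisfies \eqref{eq:defect} with $m=s$ on every
homogeneous space, for every locally Lipschitz $\xi$.
\end{theorem}

\paragraph{The cost of $2N$ storage.}
The scheme \eqref{eq:midpoint} keeps $y$ in memory beside the current stage
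and increment, which is one register more than \eqref{eq:2n}. Our main result
is that this register saves exponentially many stages.

\begin{theorem}\label{thm:2n}
Let $s_r(m)$ be the least number of stages of a consistent Williamson $2N$
scheme with $m_r\ge m$. There are absolute constants $c,C>0$ and $\theta>1$
such that, for all $m\ge1$,
\[
  c\,\theta^m\le s_1(m)\le 3^{m-1},\qquad\text{whereas}\qquad
  s_2(m)\le Cm^{2.71}.
\]
The scheme with $3^{m-1}$ stages satisfies \eqref{eq:defect} on every
homogeneous space, for every locally Lipschitz $\xi$.
\end{theorem}

Since $\R^d$ is a homogeneous space, the lower bound also applies to
commutator-free lifts. By Theorem~\ref{thm:order}(ii), it holds even if
reversibility is required only for ReLU networks.

Both upper bounds come from one family. On $\mathcal M\times\mathfrak g$
define the kick, drift and rescaling maps
\[
  K_h(Y,\delta)=(Y,\delta+h\xi(Y)),\quad
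  D_\rho(Y,\delta)=(\exp(\rho\delta)\cdot Y,\delta),\quad
  S_\lambda(Y,\delta)=(Y,\lambda\delta),
\]
and compose them as
\begin{equation}\label{eq:words}
  W_1=D_1K_hD_{-1},\qquad W_{k+1}=W_k\,S_2\,W_k^{-1}\,S_{1/2}\,W_k .
\end{equation}
The $k$th scheme returns the first component of $W_k(y,0)$. Each $W_k$ is
exactly reversible, so information is lost only when the second register is
discarded. Each level of the recursion makes that register smaller by a
factor $h$ (Appendix~\ref{app:constructions}).

For the lower bound, observe that values of a general Lipschitz function can
cancel only at nearby points. If two stages agree to order $k$, many earlier
stages must therefore agree in pairs to order $k-1$. Appendix~\ref{app:lower}
shows that, in a $2N$ scheme, giving up four orders shortens a suitable
pattern of such pairs by a fixed factor.

\begin{remark}
The recursion \eqref{eq:words} is an approximate form of Bennett's
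uncomputation \cite{bennett}. The lower bound was suggested by the
exponential growth of the shortest words in the derived series of a free
group \cite{mp,et}. Those results do not apply directly, because two stages
can agree in $Y$ without agreeing in $\delta$, and because a coefficient
$A_l=0$ is not invertible.
\end{remark}

\paragraph{Application to SDEs.}
As in \cite{sts}, a step for $\mathrm dy=\sum_a f_a(y)\,\mathrm dX^a$ is a
unit step for the vector field $\sum_a\Delta X^af_a$. If the $f_a$ are in
$\Lip^r$, Theorem~\ref{thm:order} bounds the error in reversing it by
$\Oh(|\Delta X|^{m_r+1})$. Additive noise admits a global bound.

\begin{corollary}\label{cor:sde}
Apply a consistent explicit scheme with step $h$ to
$\mathrm dy=f(y)\,\mathrm dt+\sigma\,\mathrm dB_t$ on $[0,T]$, where
$f\in\Lip^1$, $\sigma$ is constant and $B$ is a Brownian motion. The states
$\tilde y_n$ reconstructed from the terminal state satisfy
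$\mathbb E\max_n|\tilde y_n-y_n|=\Oh(h^{m_1-1/2})$.
\end{corollary}

\section{Examples}\label{sec:examples}

\paragraph{A single ReLU.}
The loss of order is not confined to special initial states. Take
$f(y^1,y^2)=(1,(y^1)_+)$ and $y^1=-\vartheta h$ with $0<\vartheta<1$, so that
the step crosses the kink. The error in \eqref{eq:defect} has second
component
\[
  h^2\sum_i b_i\bigl[(c_i-\vartheta)_+-(1-c_i-\vartheta)_+\bigr].
\]
For $\EES(2,5;1/10)$ the sum is piecewise linear in $\vartheta$, with slopes
$\frac1{10},-\frac3{10},\frac15,-\frac3{10},\frac1{10}$. The error is thus of
exact order $h^2$ for all but finitely many crossing positions. For $x=0$ and
$x=\frac14$ the sum vanishes identically.

\paragraph{Schemes with few stages.}
Table~\ref{tab} shows that the best three-stage scheme depends on the
regularity. Changing $x$ from $\frac1{10}$ to $\frac14$ doubles the
antisymmetric order for $r=1,2$. It keeps the cost, the $2N$ form and the
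stability polynomial, which does not depend on $x$ \cite{sts}, but gives up
the minimal leading error for which $x=\frac1{10}$ was chosen.

\begin{table}[ht]
\centering
\caption{Antisymmetric orders at finite regularity.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
Scheme & Stages & $2N$ & $m_1$ & $m_2$ & $m_3$ & $m_\infty$\\
\midrule
Euler & 1 & yes & 1&1&1&1\\
$\EES(2,5;1/10)$ & 3 & yes & 1&2&3&5\\
$\EES(2,5;1/4)$ & 3 & yes & 2&4&5&5\\
Iterated midpoint \eqref{eq:midpoint} & 3 & no & 3&3&3&3\\
Standard $\EES(2,7)$ & 4 & yes & 1&2&3&7\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions, limitations and future work}\label{sec:conclusion}

Effective symmetry at finite regularity is governed by $r$-ary subtrees. On
Lipschitz vector fields, each order costs one further stage in general, but
the cost grows geometrically in Williamson form.

\paragraph{Limitations.}
The orders $m_r$ describe the worst case over vector fields and initial
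states. Average errors can be smaller, and we do not claim that
Corollary~\ref{cor:sde} is sharp. We estimate reconstructed states, not
gradients. The proof of Theorem~\ref{thm:2n} gives only
$\theta=(64/63)^{1/4}$, so its lower bound is informative only for large $m$.

\paragraph{Future directions.}
The exact exponential rate of $s_1(m)$ is open. So is the largest $m_r$
attainable with $s$ stages for fixed $r\ge2$, with or without the $2N$
constraint.

\appendix

\section{Order Conditions at Finite Regularity}\label{app:order}

\subsection{Proof of Theorem~\ref{thm:order}(i)}

Mollification does not increase $\|f\|_r$, and for small $h$ both schemes are
continuous under uniform convergence of $f$. We may therefore take $f$
smooth. Place the two tableaux in one block-diagonal matrix $A$ with $N$
stages, and let $b=(b^\Phi,-b^\Psi)$. Then $\Phi_h-\Psi_h=b\cdot hf(Y)$, where
$f(Y)=(f(Y_i))_i\in\R^N\otimes\R^d$.

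Let $F_k=\operatorname{span}\{u(\tau):|\tau|_r\le k\}$ and $G_k=AF_k$, so that
$b$ annihilates $F_{D-1}$. Let $\mathcal A_k$ be the unital subalgebra of
$\R^N$ generated by $G_k$. By polynomial interpolation, it consists of all
vectors that agree at any two indices where all members of $G_k$ agree. For
$k_1\ge k_2\ge\cdots$, the definition of $|\cdot|_r$ gives
\begin{equation}\label{eq:products}
  G_{k_1}\cdots G_{k_j}\subset F_{1+k_1+\dots+k_j},\qquad
  G_{k_1}\cdots G_{k_r}\,\mathcal A_{k_r}\subset F_{1+k_1+\dots+k_r}.
\end{equation}
In the second inclusion, the extra factors come from subtrees with
$|\tau|_r\le k_r$, so the $r$ largest sizes still sum to at most
$k_1+\dots+k_r$.

We claim that for each $n\ge1$,
\begin{equation}\label{eq:expansion}
  hf(Y)=\sum_{k=1}^{n-1}h^kU_k+\Oh(h^n),\qquad U_k\in F_k\otimes\R^d,
\end{equation}
where the $U_k$ may depend on $n,h,y,f$ but are uniformly bounded. Taking
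$n=D$ then proves (i).

The case $n=1$ is clear. Given \eqref{eq:expansion}, put
$Z_k=AU_k\in G_k\otimes\R^d$. Let $\gamma_i$ be the polygon with
$\gamma_i(0)=y$ and velocity $h^k(Z_k)_i$ on $(k-1,k)$. Then
$Y_i=\gamma_i(n-1)+\Oh(h^n)$. Applying the fundamental theorem of calculus
$r$ times gives
\begin{align*}
 f(\gamma_i(n-1))={}&\sum_{j=0}^{r-1}\int_{0<t_j<\dots<t_1<n-1}
   f^{(j)}(y)\bigl(\dot\gamma_i(t_1),\dots,\dot\gamma_i(t_j)\bigr)\,\mathrm dt\\
 &+\int_{0<t_r<\dots<t_1<n-1}
   f^{(r)}(\gamma_i(t_r))\bigl(\dot\gamma_i(t_1),\dots,\dot\gamma_i(t_r)\bigr)\,\mathrm dt .
\end{align*}
Split each integral according to the edges $k_1\ge k_2\ge\cdots$ containing
$t_1,t_2,\dots$. The point $\gamma_i(t_r)$ depends on $i$ only through
$Z_1,\dots,Z_{k_r}$. Each entry of $f^{(r)}(\gamma_i(t_r))$, as a vector
indexed by $i$, therefore lies in $\mathcal A_{k_r}$. By \eqref{eq:products},
every piece is $h^{\kappa}$ times a bounded element of
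$F_{1+\kappa}\otimes\R^d$, where $\kappa$ is the sum of its edge numbers.
Multiplying by $h$ and moving the pieces with $\kappa\ge n$ to the remainder
gives \eqref{eq:expansion} for $n+1$. \qed

\subsection{Proof of Theorem~\ref{thm:order}(ii)}

We rescale Butcher's triangular system for a tree \cite{butcher}. Choose
$\tau$ with $|\tau|_r=D$ and $\varphi(\tau)\ne\psi(\tau)$. For a vertex $v$,
let $\tau_v$ be the subtree of $v$ and its descendants, and put
$D_v=|\tau_v|_r$. Use one coordinate $y_v$ per vertex, starting at $0$, and a
coordinate $\eta$ with zero velocity, starting at $h$. Let $\chi$ be smooth
and compactly supported, with $\chi(t)=t$ on a symmetric interval containing
all entries of all $Au(\tau_v)$. Let $\zeta$ be smooth, equal to $1$ on
$(-\infty,\frac12]$ and to $0$ on $[1,\infty)$.

Let $v$ have children $w_1,\dots,w_n$ with $D_{w_1}\ge\dots\ge D_{w_n}$. If
$n\le r$, put $f_v=\prod_j\chi(y_{w_j})$, which is $1$ for a leaf. If $n>r$,
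put $f_v=0$ for $\eta\le0$, and for $\eta>0$
\[
  f_v=\zeta(\eta)\,\mu^r\prod_{j=1}^n\chi(y_{w_j}/\mu_j),\qquad
  \mu=\eta^{D_{w_r}},\quad \mu_j=\eta^{\min(D_{w_j},D_{w_r})}.
\]
For $0<\eta\le1$ we have $\mu_j\ge\mu$ and $\eta\ge\mu$, so derivatives of
order $q\le r$ are $\Oh(\mu^{r-q})$. Hence $f\in\Lip^r$. For $h\le\frac12$,
induction from the leaves shows that the stage values are
\begin{equation}\label{eq:triangular}
  f_v(Y)=h^{D_v-1}u(\tau_v),\qquad Y_v=h^{D_v}Au(\tau_v).
\end{equation}
The root coordinate of $\Phi_h-\Psi_h$ is thus $h^D(\varphi(\tau)-\psi(\tau))$.

To obtain a ReLU network when $r=1$, replace $\eta$ by constant coordinates
$\eta_k=h^k$ for $1\le k\le D$. Keep $f_v=1$ at leaves, and otherwise put
\[
  f_v=\sum_{z}z_1\cdots z_n
  \Bigl(\eta_{D_v-1}-L\sum_{j=1}^n\bigl|y_{w_j}-z_j\eta_{D_{w_j}}\bigr|\Bigr)_+ .
\]
Here $z$ runs over the distinct vectors
$\bigl((Au(\tau_{w_j}))_i\bigr)_{j\le n}$ for $1\le i\le N$, and $L$ is chosen
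so that any two of them are at $\ell^1$ distance at least $1/L$. Since
$h^{D_{w_j}}\ge h^{D_v-1}$, only the term matching stage $i$ survives at that
stage. So \eqref{eq:triangular} holds again. Clipping the output, which is
one more ReLU layer, makes $f$ bounded. \qed

\subsection{Proof of Corollary~\ref{cor:centred}}

Let $\Gamma_h(z)$ be the increment of the scheme $(\tilde A,b)$ at $z$. Its
stages are those of $\Phi_h$ at $y=z-\frac12\Gamma_h(z)$, so
$\Phi_h(y)=z+\frac12\Gamma_h(z)$. For small $h$, the map $z\mapsto y$ is a
bijection. With $\Delta=\Gamma_h(z)+\Gamma_{-h}(z)$, the same identity for
$-h$ reads $\Phi_{-h}(\Phi_h(y)-\frac12\Delta)=y+\frac12\Delta$. Since
$\Phi_{-h}-\mathrm{id}$ has Lipschitz constant $\Oh(h)$,
\[
  \Phi_{-h}\circ\Phi_h(y)-y=\Delta+\Oh(h|\Delta|).
\]
Now $\Delta$ is the difference of the schemes $(\tilde A,b)$ and
$(-\tilde A,b)$, whose weights are $\tilde\varphi(\tau)$ and
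$(-1)^{|\tau|-1}\tilde\varphi(\tau)$. The formula follows from
Theorem~\ref{thm:order}, or from Butcher's theorem if $r=\infty$.

If $|\tau|_r\le r$, no vertex has $r$ or more children, so $|\tau|_r=|\tau|$.
Thus $\min(r,m_\infty)\le m_r\le m_\infty$. An asymmetric quadrature rule has
$\tilde\varphi([\bullet^n])=\sum_i b_i(c_i-\frac12)^n\ne0$ for some odd $n$,
and $|[\bullet^n]|_r\le r+1$. \qed

\subsection{Proof of Corollary~\ref{cor:sde}}

Step $n$ is a unit step for $F=hf+\sigma\Delta B_n$. Put
$\eta_n=h+|\Delta B_n|$. In the variable $z=hy/\eta_n$ it is a step of size
$h$ for $z\mapsto F(\eta_nz/h)/\eta_n$, whose $\Lip^1$ norm is bounded
independently of $h$ and $\Delta B_n$. By Theorem~\ref{thm:order}(i), its
reversal error in the variable $y$ is $\Oh(h^{m_1}\eta_n)$. Each backward
step is $(1+Ch)$-Lipschitz, so
$\max_n|\tilde y_n-y_n|\le C'h^{m_1}\sum_n\eta_n$. Finally,
$\mathbb E\sum_n\eta_n=\Oh(h^{-1/2})$. \qed

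\section{Antisymmetric Orders of Explicit Schemes}

\subsection{Proof of Proposition~\ref{prop:ees}}

For the standard $\EES(2,7)$ scheme, $b_4\ne0$ and $1-c_4$ is not a node. For
$\EES(2,5;x)$, the node $0$ has weight $x$, and $1$ is a node only if
$x=\frac14$. So Corollary~\ref{cor:centred} settles all cases except
$x\in\{0,\frac14\}$. For these, with $t=\tilde A\mathbf 1$,
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
x& t& b&\tilde At& b^T\tilde A\\ \hline
0&(-\frac12,-\frac14,\frac14)&(0,\frac12,\frac12)&(0,-\frac18,-\frac18)&(0,\frac14,-\frac14)\\
\frac14&(-\frac12,0,\frac12)&(\frac14,\frac12,\frac14)&(0,-\frac14,0)&(\frac18,0,-\frac18)
\end{array}
\]
Since $m_\infty=5$, only trees with $|\tau|\ge6$ matter. Let $r\le3$ and
$|\tau|_r\le\min(2r,5)$. For $r=1$ the tree is $[\bullet^n]$. For $r=2,3$,
some vertex has more than $r$ children while $|\tau|_r\le r+2$, so the tree
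is $[\bullet^n]$, $[[\bullet^n]]$ or $[[\bullet],\bullet^n]$. Even $|\tau|$
means that $n$ is odd, even and odd respectively. The weights $b\cdot t^n$,
$b^T\tilde At^n$ and $b\cdot(t^n\tilde At)$ then vanish by the table. As
$m_r$ is nondecreasing in $r$, we get $m_r\ge\min(2r,5)$ for all $r$.

Conversely, $\tilde\varphi([[\bullet^3],\bullet])=\frac3{512}$ for $x=0$, and
$\tilde\varphi([[\bullet^2],\bullet^2])=-\frac1{128}$ for $x=\frac14$. Both
trees have $|\tau|=6$, $|\tau|_1=3$ and $|\tau|_2=5$. \qed

\subsection{Colour refinement and the bound in Theorem~\ref{thm:general}}

Given a matrix $A$, let $\sim_0$ identify all stages. Let $i\sim_{k+1}j$ if
$\sum_{l\in C}a_{il}=\sum_{l\in C}a_{jl}$ for every class $C$ of $\sim_k$.
This is colour refinement. Its relation to trees is known for graphs
\cite{dvorak,dgr}, and its limit is the classical reduction of a tableau
\cite{hs,butcher}.

\begin{lemma}\label{lem:colour}
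The span of $\{u(\tau):|\tau|_1\le k+1\}$ consists of the vectors that are
constant on the classes of $\sim_k$.
\end{lemma}
\begin{proof}
This holds for $k=0$. Each subsequent span is the unital algebra generated by
the image under $A$ of the previous one. By induction it is generated by the
vectors $A\mathbf 1_C$, which define the next relation.
\end{proof}

Suppose that an explicit consistent $s$-stage scheme has $m_1\ge s+1$. Refine
the $2s$ stages of $\operatorname{diag}(\tilde A,-\tilde A)$, and write
$C^\pm$ for the parts of a class $C$ in the two blocks. By
Corollary~\ref{cor:centred} and Lemma~\ref{lem:colour}, the total weights
satisfy $b(C^+)=b(C^-)$ for every class of $\sim_s$. Choose a class where this
value is nonzero.

Each block has $s$ stages and is refined independently of the other, so
$\sim_{s-1}$ and $\sim_s$ agree within each block. As $C$ meets both blocks,
it is also a class of $\sim_{s-1}$. Let $i$ and $j$ be the first stages of
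$C^+$ and $C^-$. The relation $i\sim_sj$ gives
\[
  \sum_{l\in C^+}\tilde a_{il}=-\sum_{l\in C^-}\tilde a_{jl}.
\]
Since $A$ is strictly lower triangular, this reads
$-\frac12b(C^+)=\frac12b(C^-)$, a contradiction. \qed

\section{Constructions on Homogeneous Spaces}\label{app:constructions}

Fix $y$. Replacing $\xi$ by $g\mapsto\xi(g\cdot y)$, we may work on $G$, in
exponential coordinates at the identity. All registers stay in a ball of
radius $\Oh(h)$. Constants may depend on the scheme, and on $\R^d$ they are
uniform in $y$.

\subsection{The iterated midpoint rule}

The map $v\mapsto h\xi(\exp(v/2)\cdot y)$ has Lipschitz constant $\Oh(h)$ and
a fixed point $v^*=\Oh(h)$. Hence $v_s=v^*+\Oh(h^{s+1})$. The backward step
iterates $w\mapsto-h\xi(\exp(w/2)\exp(v_s)\cdot y)$, which moves $-v^*$ by
$\Oh(h^{s+2})$. Its fixed point is therefore $-v^*+\Oh(h^{s+2})$, and
$w_s=-v^*+\Oh(h^{s+1})$. So $\exp(w_s)\exp(v_s)$ is within $\Oh(h^{s+1})$ of
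the identity. This completes the proof of Theorem~\ref{thm:general}. \qed

\subsection{The upper bounds in Theorem~\ref{thm:2n}}

The word $W_k$ contains $3^{k-1}$ kicks $K_{\pm h}$. Between two kicks, the
drifts and rescalings combine into one drift and one rescaling. Absorbing the
signs of the kicks into $\delta$ gives the form \eqref{eq:2n}. Replacing $h$
by $-h$ inverts $W_1$, and hence inverts every $W_k$ by \eqref{eq:words}.

\paragraph{Lipschitz generators.}
On a ball of radius $\Oh(h)$, the drift $D_\rho$ differs from the linear map
$(Y,\delta)\mapsto(Y+\rho\delta,\delta)$ by a map with Lipschitz constant
$\Oh(h)$. So $W_1^{\pm1}-\mathrm{id}$ has size and Lipschitz constant $\Oh(h)$
on each such ball. This property is preserved by composition and by
conjugation with $S_2$, so it holds for all $W_k^{\pm1}$.

Write $W_k(y,0)=(\Phi,P)$ and suppose $P=\Oh(h^k)$, as is true for $k=1$. Up
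to errors $\Oh(h^{k+1})$, the five factors of $W_{k+1}$ act as
\[
  (y,0)\mapsto(\Phi,P)\mapsto(\Phi,\tfrac12P)\mapsto(y,-\tfrac12P)
  \mapsto(y,-P)\mapsto(\Phi,0).
\]
By induction $P=\Oh(h^k)$ for every $k$. Moreover $\Phi$ agrees with the Euler
step up to $\Oh(h^2)$, so the scheme is consistent. The backward step is the
first component of
\begin{equation}\label{eq:back}
  W_k^{-1}(\Phi,0)=(y,-P)+\Oh(h|P|).
\end{equation}
This gives \eqref{eq:defect} with $m=k$, and so $s_1(m)\le3^{m-1}$.

\paragraph{One more derivative.}
Let $f\in\Lip^2$ on $\R^d$. Then $\|W_k^{\pm1}-\mathrm{id}\|_2=\Oh(h)$ on
$\R^{2d}$. Let $\Pi$ be the second component of $W_k$, put $P(y)=\Pi(y,0)$,
and suppose $\sup|P|=\Oh(h^a)$ with $a\ge1$. The derivative of $P$ has
Lipschitz constant $\Oh(h)$, so Landau's inequality gives
$\sup|\nabla P|=\Oh(h^{(a+1)/2})$.

Put $(y',p')=W_k^{-1}(\Phi(y),\frac12P(y))$. Then $y'-y=\Oh(h^{a+1})$,
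$p'=\Oh(h^a)$ and $\Pi(y',p')=\frac12P(y)$. The second component of
$W_{k+1}(y,0)$ is
\begin{align*}
  \Pi(y',2p')&=2\Pi(y',p')-\Pi(y',0)+\Oh(h^{2a+1})\\
  &=P(y)-P(y')+\Oh(h^{2a+1})=\Oh(h^{3(a+1)/2}).
\end{align*}
Starting from $a=1$, the exponent for $W_k$ is $4(3/2)^{k-1}-3$. By
\eqref{eq:back} this is a lower bound for $m_2$. Since
$\log3/\log(3/2)<2.71$, we obtain $s_2(m)\le Cm^{2.71}$. \qed

\section{The Lower Bound for $2N$ Schemes}\label{app:lower}

\subsection{Reduction to paths}

\begin{lemma}\label{lem:normal}
On $\R^d$, a consistent $s$-stage Williamson scheme defines the same map as a
recurrence of between $1$ and $s$ steps of the form
\[
  Y_{l+1}-Y_l=\alpha_l(Y_l-Y_{l-1})+\beta_lhf(Y_l),\qquad
  \alpha_0=0,\quad\beta_l\ne0 .
\]
\end{lemma}
\begin{proof}
Cut \eqref{eq:2n} into pieces beginning where $A_l=0$. After rescaling
$\delta$, each piece is a sequence of kicks $\delta\leftarrow\delta+\sigma
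hf(Y)$ and drifts $Y\leftarrow Y+\rho\delta$, started at $\delta=0$.
Repeatedly merge neighbouring operations of the same kind, and delete zero
operations, leading drifts and trailing kicks. What remains alternates
nonzero kicks and drifts, and eliminating $\delta$ gives the recurrence. By
consistency, some piece is nonempty.
\end{proof}

Let $E_0$ be a one-point set, and let $E_{k+1}$ be the real vector space with
basis $\{[x]:x\in E_k\}$. Let $\pi:E_1\to E_0$ be the constant map, and for
$k\ge1$ define the linear map $\pi:E_{k+1}\to E_k$ by $\pi[x]=[\pi x]$. For
$x\in E_k$ with $k\ge1$, put $e(x)=[\pi x]\in E_k$. Then $\pi e(x)=e(\pi x)$
for $k\ge2$. Since distinct basis vectors are independent,
\begin{equation}\label{eq:cancel}
  \sum_lw_le(x_l)=0\ \text{ and }\ w_i\ne0
  \quad\Longrightarrow\quad
  \pi x_j=\pi x_i\ \text{ for some } j\ne i \text{ with } w_j\ne0 .
\end{equation}

\begin{definition}
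A \emph{path of depth $k\ge1$} is a sequence $x_0,\dots,x_n\in E_k$ whose
differences $d_l=x_{l+1}-x_l$ satisfy
\[
  d_l=\alpha_ld_{l-1}+\beta_le(x_l),\qquad\beta_l\ne0,\qquad 0<l<n .
\]
It is \emph{rooted} if $d_0$ is a nonzero multiple of $e(x_0)$. An index with
$\alpha_l=0$ is a \emph{reset}, and a path without resets is a \emph{chain}.
For $j\le k$, a \emph{$j$-pair} is a pair of indices $(a,b)$ with $a<b$ and
$\pi^{k-j}x_a=\pi^{k-j}x_b$. Its \emph{length} is $b-a$.
\end{definition}

For $k\ge2$, applying $\pi$ gives a path of depth $k-1$ with the same
coefficients. Every $j$-pair is also a $(j-1)$-pair. Let $T_k$ be the least
$n$ for which some rooted path $x_0,\dots,x_n$ of depth $k$ has a $k$-pair.
Then $T_k$ is nondecreasing in $k$.

\begin{lemma}\label{lem:reduction}
$2s_1(m)\ge T_m$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:normal}, $\Phi_{-h}\circ\Phi_h$ is a recurrence of the same
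form with $2\le n\le2s$ steps. Let $(a_{lj})$ be its tableau, with the output
as row $n$. Define $x_l^{k}\in E_k$ by $x_l^{k+1}=\sum_ja_{lj}[x_j^k]$. By
induction, $\pi x_l^{k+1}=x_l^k$, and two stages satisfy $i\sim_kj$ exactly
when $x_i^k=x_j^k$. In particular $x_l^m=\sum_ja_{lj}e(x_j^m)$, so $(x_l^m)_l$
is a rooted path. If $m_1\ge m$, then by Theorem~\ref{thm:order}(ii) and
Lemma~\ref{lem:colour} the output row sums to zero on each class of
$\sim_{m-1}$. Hence $x_n^m=0=x_0^m$.
\end{proof}

It remains to show that $T_k$ grows exponentially. We first treat chains.

\subsection{Relations in a chain}

In a chain, choose real numbers $\rho_l$ with $\rho_1-\rho_0=1$ and
$\rho_{l+1}-\rho_l=\alpha_l(\rho_l-\rho_{l-1})$. Consecutive $\rho_l$ are
distinct. With $\sigma_l=\beta_l/(\rho_{l+1}-\rho_l)\ne0$, solving the
recurrence gives, for $i\ge a$,
\begin{equation}\label{eq:solve}
  x_i=x_a+\frac{\rho_i-\rho_a}{\rho_{a+1}-\rho_a}\,d_a
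  +\sum_{a<l<i}\sigma_l(\rho_i-\rho_l)\,e(x_l).
\end{equation}
The \emph{shift} of a pair $P=(a,b)$ is $\mu_P=\rho_b-\rho_a$, and $P$ is
\emph{level} if $\mu_P=0$. For $j\ge1$, no $j$-pair of length at most $2$ is
level. For length $2$ this follows from \eqref{eq:solve}, since
$e(x_{a+1})\ne0$.

Suppose that real numbers $\lambda_i$, supported in $[a,b]$, satisfy
\begin{equation}\label{eq:lambda}
  \sum_i\lambda_i=0,\qquad\sum_i\lambda_i\rho_i=0,\qquad
  \sum_i\lambda_ix_i=0\ \text{ at depth } j .
\end{equation}
By \eqref{eq:solve}, $\sum_{a<l<b}\sigma_lw(l)e(x_l)=0$ at depth $j$, where
$w(l)=\sum_{i>l}\lambda_i(\rho_i-\rho_l)$. Note that $w$ vanishes outside the
open interval $(a,b)$. From \eqref{eq:cancel} we obtain three rules.
\begin{enumerate}
\item[(R1)] If $w(l)\ne0$, then $l$ belongs to a $(j-1)$-pair strictly inside
$(a,b)$.
\item[(R2)] This applies to $l=b-1$ if $\lambda_b\ne0$, and to $l=a+1$ if
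$\lambda_a\ne0$. Indeed $w(b-1)=\lambda_b(\rho_b-\rho_{b-1})$ and
$w(a+1)=\lambda_a(\rho_{a+1}-\rho_a)$.
\item[(R3)] If $M(l)=\sum_{i>l}\lambda_i(1,\rho_i)\in\R^2$ is nonzero, it
applies to $l$ or to $l+1$. Indeed $w(l)$ and $w(l+1)$ are the values of the
affine function $\rho\mapsto M_2(l)-\rho M_1(l)$ at two distinct points.
\end{enumerate}
We call $l$ a \emph{cut}, thought of as lying between $l$ and $l+1$. A pair
$(a,b)$ \emph{straddles} the cut if $a\le l<b$. Two solutions of
\eqref{eq:lambda} will be used.
\begin{enumerate}
\item[(L1)] For a level $j$-pair $(a,b)$, take
$\lambda=\mathbf 1_b-\mathbf 1_a$. Then $w(l)=\rho_b-\rho_l$ on $(a,b)$, and
$M\ne0$ at every straddled cut.
\item[(L2)] For $j$-pairs $P=(a,b)$ and $Q=(a',b')$, take
$\lambda=\mu_Q(\mathbf 1_b-\mathbf 1_a)-\mu_P(\mathbf 1_{b'}-\mathbf 1_{a'})$.
Suppose neither pair is level. At a cut straddled by just one of them,
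$M_1\ne0$. At a cut with $b\le l<a'$, we have $M=(0,-\mu_P\mu_Q)\ne0$. At a
cut straddled by both, $M=\mu_Q(1,\rho_b)-\mu_P(1,\rho_{b'})$, which is
nonzero if $\rho_b\ne\rho_{b'}$.
\end{enumerate}

\subsection{Tangles}

A single pair in a chain may be caused by the free initial difference $d_0$.
So may a family of nested pairs, as when the chain turns round and retraces
its steps. We therefore consider pairs that are not nested.

\begin{definition}
A \emph{$j$-tangle} consists of $j$-pairs $(a,b)$ and $(a',b')$ with $a<a'$
and $b<b'$. Its \emph{span} is $b'-a$. Let $g_k$ be the least span of a
$k$-tangle in any chain of depth $k$, with $g_k=\infty$ if there is none.
\end{definition}

Three indices with the same value contain a tangle. So in an interval without
$j$-tangles, the $j$-pairs are strictly nested.

\begin{lemma}\label{lem:base}
$g_k\ge k+2$.
\end{lemma}
\begin{proof}
Let a $k$-tangle span $[0,\ell]$, and let $n_j$ be the number of distinct
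values of $x_0,\dots,x_\ell$ at depth $j$. Every value occurs at an interior
index. At depth $j\ge1$, the interior vectors $e(x_l)$ span a space of
dimension $n_{j-1}$. They lie in the span of the $d_l$, which has dimension
at most $n_j-1$. Hence $k+1\le n_k\le\ell-1$.
\end{proof}

\begin{lemma}\label{lem:cusp}
Let $(a,b)$ be a level $j$-pair with $j\ge2$, and suppose $[a,b]$ has no
$(j-1)$-tangle. Then $[a,b]$ contains a $(j-1)$-pair of length at most $2$,
which is therefore not level.
\end{lemma}
\begin{proof}
Take the innermost $(j-1)$-pair in $[a,b]$. An index $l$ strictly inside it
belongs to no $(j-1)$-pair in $[a,b]$, so $\rho_l=\rho_b$ by (L1) and (R1).
Since consecutive $\rho_l$ differ, there is at most one such index.
\end{proof}

\begin{lemma}\label{lem:shorten}
If $k\ge190$, then $g_{k-4}\le\frac{63}{64}\,g_k$.
\end{lemma}
\begin{proof}
We may assume that $\ell=g_k$ is finite, and $\ell\ge192$ by
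Lemma~\ref{lem:base}. Take a chain $x_0,\dots,x_\ell$ with $k$-pairs
$P=(0,a)$ and $Q=(b,\ell)$, where $a<\ell$ and $b>0$. Suppose for a
contradiction that
\begin{equation}\label{eq:assume}
  g_{k-4}>\tfrac{63}{64}\,\ell .
\end{equation}
Then no interval of length at most $\frac{63}{64}\ell$ has a tangle at any
depth from $k-4$ to $k$. Call a pair \emph{long} if its length is at least
$\ell/4$.

\medskip\noindent\emph{Step 1: at least $\ell/8-1$ indices belong to
$(k-3)$-pairs.}
Each index is adjacent to at most two cuts. By (R3), it is enough to find a
solution of \eqref{eq:lambda} at depth $k-2$ with $M\ne0$ at $\ell/4-2$ cuts
or more. If there is a long level $(k-2)$-pair, use (L1). So assume there is
none. Then Lemma~\ref{lem:cusp} applies to all level pairs of depth $k$ or
$k-1$.

If neither $P$ nor $Q$ is long, each is or contains a non-level $(k-1)$-pair.
At least $\ell/2$ cuts lie between these two pairs, and (L2) applies.

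Otherwise we may assume that $P$ is long, since a reversed chain is a chain.
Then $P$ is not level. There is a $(k-1)$-pair $R$ whose right endpoint $i$
has $\rho_i\ne\rho_a$. Indeed, if $\rho_\ell\ne\rho_a$, take $R=Q$. If
$\rho_\ell=\rho_a$, then (L2) for $P,Q$ has $\lambda_\ell=-\mu_P\ne0$, so (R2)
gives a pair with right endpoint $\ell-1$, and $\rho_{\ell-1}\ne\rho_a$. If
$R$ is not level, (L2) for $P,R$ has $M\ne0$ at every cut straddled by $P$.
If $R$ is level, replace it by a non-level $(k-2)$-pair of length at most
$2$. Then $M\ne0$ at all but two of those cuts.

\medskip\noindent\emph{Step 2: there are two large nested pairs away from the
ends.}
Let $J=[\frac1{64}\ell,\frac{63}{64}\ell]$. At most $\ell/32+2$ indices lie
outside $J$. By \eqref{eq:assume}, each forms a $(k-3)$-pair with at most one
index of $J$. By Step~1, at least $\ell/16-5$ indices therefore belong to
$(k-3)$-pairs contained in $J$. These pairs are strictly nested, so the two
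outermost have length at least $\ell/16-8\ge\ell/64+1\ge4$.

\medskip\noindent\emph{Step 3: the chain retraces an edge.}
If one of these two pairs is level, call it $(p,q)$ and use (L1). Otherwise
call the outer one $(p,q)$ and use (L2) for the two. By (R2), both $p+1$ and
$q-1$ belong to $(k-4)$-pairs strictly inside $(p,q)$. These do not form a
tangle, so $(p_0,q_0)=(p+1,q-1)$ is a $(k-4)$-pair in $J$.

From now on we work at depth $k-4$. While $(p-1,q+1)$ is a pair in
$[0,\ell]$, replace $(p,q)$ by it. The reflection $l\mapsto p+q-l$ then
exchanges $[p,p_0]$ with $[q_0,q]$ and preserves $x_l$ there. We claim that
\begin{equation}\label{eq:position}
  0<b<p<q<a<\ell .
\end{equation}
If $a<q_0$, then $(0,a)$ and $(p_0,q_0)$ form a tangle, contrary to
\eqref{eq:assume}. If $q_0\le a\le q$, its reflection $a'\in[p,p_0]$ has
$x_{a'}=x_0$, and the same contradiction arises unless $a'=0$. So either
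$a>q$ or $(p,q)=(0,a)$. Symmetrically, either $b<p$ or $(p,q)=(b,\ell)$. As
$b>0$, the case $(p,q)=(0,a)$ is incompatible with both of the latter. Hence
$q<a<\ell$, which excludes $(p,q)=(b,\ell)$ and proves \eqref{eq:position}.
In particular, the extension stopped because $x_{p-1}\ne x_{q+1}$.

\medskip\noindent\emph{Step 4: remove the excursion.}
We have $x_p=x_q$ and $d_{q-1}=-d_p$, so
\[
  d_q=\kappa\,d_{p-1}+(\beta_q-\alpha_q\beta_p)\,e(x_p),\qquad
  \kappa=-\alpha_p\alpha_q\ne0 .
\]
If $\beta_q\ne\alpha_q\beta_p$, then $x_0,\dots,x_p,x_{q+1},\dots,x_\ell$ is a
chain. Otherwise $x_{q+1}-x_{p-1}=(1+\kappa)d_{p-1}$. This vector is nonzero,
so it is a nonzero multiple of both $d_{p-1}$ and $d_q$, and
$x_0,\dots,x_{p-1},x_{q+1},\dots,x_\ell$ is a chain. In either case, the
tangle $P,Q$ survives by \eqref{eq:position}. Its span is now at most
$\ell-(q-p)\le\frac{63}{64}\ell$, which contradicts \eqref{eq:assume}.
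\end{proof}

\subsection{Resets and the end of the proof}

\begin{lemma}\label{lem:resets}
For $k\ge3$, $T_k\ge\min\bigl(g_k-1,\ \frac43T_{k-2}\bigr)$.
\end{lemma}
\begin{proof}
Take a rooted path with a $k$-pair $(i,n)$ and $n=T_k$. If it has no reset,
prepend $x_{-1}=x_0$. The result is a chain with the tangle $(-1,0),(i,n)$,
so $n+1\ge g_k$. Otherwise let $z$ be the first reset, with $0<z<n$. The path
from $z$ onwards is rooted, so $i<z$ by minimality of $n$.

Consider any $j$-pair $(a,b)$ with $a<z\le b$ and $j\ge2$, and put
$T=T_{j-1}\le b$. Each block between resets becomes a chain when its first
point is repeated. Applying \eqref{eq:solve} block by block gives
$0=x_b-x_a=\sum_{l<b}w_le(x_l)$ at depth $j$. In the first block,
\[
  w_l=\sigma_l\bigl(\rho_z-\rho_{\max(a,l)}\bigr),\qquad 0\le l<z .
\]
In a later block, truncated at $b$ and ending at $z'$, we have
$w_l=\sigma_l(\rho_{z'}-\rho_l)$ with the parameters of that block. Thus
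$w_{b-1}\ne0$, and from index $a$ onwards no two consecutive $w_l$ vanish. If
$\rho_a\ne\rho_z$, then also $w_l\ne0$ for all $l\le a$.

The points $x_0,\dots,x_{T-1}$ are distinct at depth $j-1$. By
\eqref{eq:cancel}, those with $w_l\ne0$ have distinct partners in $[T,b-1]$.
Counting them gives
\begin{equation}\label{eq:count}
  2b\ge3T-a-1,\qquad\text{and}\qquad
  2b\ge3T\ \text{ if }\rho_a\ne\rho_z .
\end{equation}

Apply this to $(i,n)$. If $\rho_i\ne\rho_z$, then $n\ge\frac32T_{k-1}$.
Suppose instead that $\rho_i=\rho_z$. By \eqref{eq:cancel} there is a
$(k-1)$-pair $(l,n-1)$ with $w_l\ne0$. If $l<z$, then $l>i$ and
$\rho_l\ne\rho_z$, so \eqref{eq:count} for this pair gives
$n\ge\frac32T_{k-2}$. If $l\ge z$, the rooted path starting at $z$ contains
the pair, so $n\ge T_{k-1}+z+1\ge T_{k-1}+i+2$. Adding
$2n\ge3T_{k-1}-i-1$ gives $n\ge\frac43T_{k-1}$. In all three cases
$n\ge\frac43T_{k-2}$.
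\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:2n}]
Let $\theta=(64/63)^{1/4}$. Lemmas~\ref{lem:base} and~\ref{lem:shorten} give
$g_k-1\ge c_1\theta^k$ for some $c_1>0$. Since $\theta^2<\frac43$,
Lemma~\ref{lem:resets} and induction give $T_k\ge c_2\theta^k$ for some
$c_2>0$. By Lemma~\ref{lem:reduction}, $s_1(m)\ge\frac12c_2\theta^m$.
\end{proof}

\end{document}
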